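# A Sharp Regret Threshold for Tacit Collusion between Adaptive Market Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret guarantees force tacit collusion in the maker–taker game of Foscari et al. Earlier convergence theorems for this game require the players' joint update to move toward the collusive region. We require only that each player learns from noisy market prices and has a regret guarantee of its own. Regret bounds $O(n^{\rho_1})$ and $O(n^{\rho_2})$ over $n$ rounds, with $\rho_1\le\rho_2<1$, force collusion if and only if $2\rho_1+\rho_2<2$. In that case the price outgrows its competitive benchmark at the largest available exponential rate. For a common regret bound, the exact threshold for divergence in probability is $n^{2/3}(\log\log n)^{1/3}$. Under noisy gradient feedback it is $\sqrt{n\log\log n}$.

## 1 Introduction

Trading algorithms are built by separate firms, and usually little is known about them beyond a performance guarantee. A useful theory of algorithmic collusion should therefore predict the market outcome from properties that each algorithm has by itself.

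Foscari et al. (2025a) introduced a repeated game in which a *market maker* sets liquidity and a *market taker* sets trade sizes. Both hold inventory, so both gain when their trades push the price up. The main result of that paper (its Theorem 5) shows that learning enters the collusive region in finite time. It requires every update to raise the impact of buys, or lower the impact of sells, by at least a fixed amount. The revised version (Foscari et al., 2025b, Theorem 3.3) allows noisy updates if the overpricing strength has positive conditional drift. Both hypotheses concern the joint dynamics, and both already say that it moves toward collusion. This leaves a question:

*Can individual performance guarantees alone force two arbitrary learning algorithms to collude?*

The usual analysis of no-regret dynamics cannot show this. The profile with no trade and perfect liquidity is a Nash equilibrium, so players who stay there have zero regret.

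We show that the answer depends on the rate of the regret. A learner that reads only noisy prices must experiment to protect itself against opponents it might have faced. These experiments are opportunities for its actual opponent, who cannot ignore too many of them. For a common regret bound, our results are as follows. Here $M_n$ is the log-ratio of the price to its competitive benchmark, and $\mu^\star>0$ is the largest available drift.

| Regret of both players | Outcome |
|---|---|
| $O(n^\rho)$ with $\rho<2/3$ | every pair has $M_n/n\to\mu^\star$ almost surely |
| $o(n^{2/3})$ | every pair has $M_n/n\to\mu^\star$ in probability |
| $o(n^{2/3}(\log\log n)^{1/3})$ | every pair has $M_n\to\infty$ in probability |
| $O(n^{2/3}(\log\log n)^{1/3})$ | some pair has $M_n\to-\infty$ almost surely |

The two algorithms may differ, and they may start anywhere, including at the competitive equilibrium. We also find the exact worst-case order of the time lost before maximal collusion. It is $n^{3/4}$ for learners with regret $O(\sqrt n)$.

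## 2 Related works

**The maker–taker game.** The model, its parameterization and the definition of collusion are due to Foscari et al. (2025a). Foscari et al. (2025b) add stochastic gradients and farsighted objectives, and show that near-maximal drift is reached under their progress condition. We reach that conclusion without a progress condition, control the price along the whole learning trajectory, and prove matching converses. In exchange, we need non-degenerate shocks and bounded parameter ranges. Our class of algorithms does not contain theirs, and our tail bound on the entry time is polynomial rather than exponential.

**Algorithmic collusion.** Calvano et al. (2020) and Dou et al. (2025) observe collusion among reinforcement learners in simulations. Arunachaleswaran et al. (2025) obtain high prices when a seller optimizes against a no-regret learner. Nisan and Zerah (2026) show that some no-regret pairs collude in a Bertrand game, while learners that avoid dominated actions do not. We ask when *every* pair with given guarantees colludes.

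**Equilibrium selection by learning.** No-regret play can remain on dominated actions (Viossat and Zapechelnyuk, 2013). Noise and experimentation are known to refine equilibria for particular learning models, such as regularized learning (Giannou et al., 2021) and Bayesian learning (Fudenberg and He, 2021). Our selection result makes no assumption on the update rule.

**Techniques.** We use the change of measure from bandit lower bounds (Lai and Robbins, 1985; Auer et al., 2002). Closest in spirit are Fiegel et al. (2025), who show that one player's convergence limits the other's information in zero-sum games. Each of our players faces a noisy form of apple tasting (Helmbold et al., 2000), and the exponent $2/3$ comes from the same balance as in hard partial monitoring (Antos et al., 2013). Here, however, the cost of one player's exploration is charged to the *other* player's regret. Averaging likelihood ratios over scales comes from adaptive testing (Spokoiny, 1996). Our converses adapt the folklore device of following a script until a test detects a deviation.

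## 3 Model

On round $t$ the maker ($\mathbb M$) quotes $\alpha_t\ge0$ and $\beta_t\le0$, and the taker ($\mathbb T$) trades a signed quantity $Q_t$. The impact is $\delta_t=\alpha_t\sqrt{Q_t}$ for a buy and $\delta_t=\beta_t\sqrt{-Q_t}$ for a sell. The trade settles at price $P_t+\delta_t$, and

$$P_{t+1}=(P_t+\delta_t)\,\varepsilon_{t+1},$$

where the shocks $\varepsilon_t>0$ are i.i.d. with finite variance. Player $p$ holds cash $C_t^p$ and inventory $I_t^p$, both initially positive, and has wealth $C^p_t+P_tI^p_t$.

The competitive benchmark is $F_1=P_1$, $F_{t+1}=F_t\varepsilon_{t+1}$. The *mispricing* after $n$ rounds is $M_n=\log(P_{n+1}/F_{n+1})$.

**Definition 1** (Collusion; Foscari et al., 2025a)**.** *A pair of strategies is collusive if $M_n\to\infty$ almost surely.*

## 4 Parameterization

Fix $\varphi\in(0,1)$. The sides $s_t$ are i.i.d. Bernoulli$(\varphi)$ and independent of the shocks, with $s_t=1$ denoting a buy. Let $A_t=\min\{I_t^{\mathbb M},C_t^{\mathbb T}/P_t\}$ and $B_t=\min\{C_t^{\mathbb M}/P_t,I_t^{\mathbb T}\}$. Nonnegative parameters $(v_\alpha,v_\beta,k_\alpha,k_\beta)$ specify

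$$\alpha_t=\frac{v_\alpha P_t}{\sqrt{A_t}},\qquad \beta_t=-\frac{v_\beta P_t}{\sqrt{B_t}},\qquad Q_t=s_tk_\alpha^2A_t-(1-s_t)k_\beta^2B_t .$$

Substitution shows that the price, the cash holdings and the inventories stay positive whenever

$$k_\alpha^2(1+v_\alpha k_\alpha)<1,\qquad k_\beta<1,\qquad v_\beta k_\beta<1. \tag{1}$$

Restrict the maker to $v_\alpha\in[0,V_\alpha]$ and $v_\beta\in[0,V_\beta]$, with $V_\alpha,V_\beta>0$. Fix continuous positive caps $\bar k_\alpha(v_\alpha)$ and $\bar k_\beta(v_\beta)$ that satisfy (1). The caps may be small constants, or they may lie arbitrarily close to the feasibility boundary. Put

$$X=\max_v v\bar k_\alpha(v),\qquad Y=\max_v v\bar k_\beta(v)<1.$$

The maker's action is $(a_t,c_t)\in[0,1]^2$: it quotes the smallest parameters with $v_\alpha\bar k_\alpha(v_\alpha)=a_tX$ and $v_\beta\bar k_\beta(v_\beta)=c_tY$. The taker's action is $(b_t,d_t)\in[0,1]^2$: it uses $k_\alpha=b_t\bar k_\alpha(v_\alpha)$ and $k_\beta=d_t\bar k_\beta(v_\beta)$. We call $a_t,b_t$ the *ask coordinates* and $c_t,d_t$ the *bid coordinates*. Every sequence of actions is feasible, and

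$$M_n=\sum_{t\le n}\big[s_t\log(1+Xa_tb_t)+(1-s_t)\log(1-Yc_td_t)\big].$$

The drift on round $t$ is

$$\mu_t=\varphi\log(1+Xa_tb_t)+(1-\varphi)\log(1-Yc_td_t).$$

The *collusive region* is where this drift is positive, and the maximal drift is $\mu^\star=\varphi\log(1+X)$. We measure the distance from maximal collusion by the *deficit*

$$D_n=\sum_{t\le n}\Delta_t,\qquad \Delta_t=1-a_tb_t+c_td_t .$$

On $[0,1]$, the functions $\log(1+Xz)$ and $-\log(1-Yz)$ have derivatives bounded above and away from zero, and the first is concave. Hence, for a constant $L=L(\varphi,X,Y)$,

$$\frac{\Delta_t}{L}\le\mu^\star-\mu_t\le L\Delta_t,\qquad \mu_t\ge\mu^\star a_tb_t-Lc_td_t,\qquad 0\le\log(1+X)\sum_{t\le n}s_t-M_n\le LD_n. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1** (Market noise)**.** *The variable $\log\varepsilon_t$ has a positive, absolutely continuous density $h$, and*

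$$J:=\sup_{|u|\le\log(1+X)}\int\frac{h'(w)^2}{h(w+u)}\,dw<\infty .$$

It holds for every non-degenerate log-normal shock, which is the case simulated by Foscari et al. (2025a).

The *market observation* is $o_t=(s_t,w_t)$, where $w_t=\log(P_{t+1}/P_t)$. Write $\nu_{z,y}$ for its law, and for its density, when $a_tb_t=z$ and $c_td_t=y$. Let $H$ be the distribution function of $h$.

**Lemma 1.** *[Information in prices] Let $K=\varphi JX^2$.*

*(i) For jointly distributed random variables $z,z',y\in[0,1]$, the mixtures satisfy*
$$\chi^2\big(\mathbb E\,\nu_{z,y}\,\big\|\,\mathbb E\,\nu_{z',y}\big)\le K\,(\mathbb E|z-z'|)^2 .$$

*(ii) The statistic $Z_t=s_t(H(w_t)-\tfrac12)$ has $|Z_t|\le\frac12$. Its mean $\zeta(z)$ under $\nu_{z,y}$ does not depend on $y$, and $\lambda z\le\zeta(z)\le z/\lambda$ for a constant $\lambda\in(0,1]$.*

The proof is in appendix A.1.

## 5 Learning dynamics

Each player's one-round utility in Foscari et al. (2025a) is an increasing affine function of $\kappa=\varphi Xab-(1-\varphi)Ycd$. As in their gradient dynamics, we drop the state-dependent factor. The action $(1,0)$ is weakly dominant for both players. So, up to constant factors, their expected regrets for $\kappa$ are

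$$\mathrm{Reg}^{\mathbb M}_n=\mathbb E\sum_{t\le n}\big[b_t(1-a_t)+c_td_t\big],\qquad \mathrm{Reg}^{\mathbb T}_n=\mathbb E\sum_{t\le n}\big[a_t(1-b_t)+c_td_t\big].$$

Regret for the drift $\mu_t$ also agrees with these quantities up to constant factors.

### 5.1 Learnability of collusive strategy profiles

**Algorithm Class 1** (price-based learners)**.** *A price-based learner chooses its action on round $t$ as a measurable function of a private random seed and of $o_1,\dots,o_{t-1}$.*

*An opponent chooses its action as a measurable function of its own seed, the past observations and the learner's past actions. Seeds are independent of each other, of the sides and of the shocks.*

*A learner for player $p$ has regret bound $R_p:\mathbb N\to[1,\infty)$ if $\mathrm{Reg}^p_n\le R_p(n)$ for every $n$ and every opponent.*

This is bandit feedback. The learner updates from the side and the realized return, and does not read off the other player's parameters. Define

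$$\underline R=\min\{R_{\mathbb M},R_{\mathbb T}\},\qquad \overline R=\max\{R_{\mathbb M},R_{\mathbb T}\},\qquad \Gamma=\underline R^{\,2}\,\overline R,\qquad \Psi(n)=\Big(\frac{\Gamma(n)}{n^2}\Big)^{1/3}+\frac{\overline R(n)}n .$$

For $\gamma\in[0,\mu^\star)$, let $\tau_\gamma=\inf\{t:\mu_t>\gamma\}$. Thus $\tau_0$ is the entry time into the collusive region.

**Theorem 1.** *[Fast learning forces collusion] Let any two price-based learners with regret bounds $R_{\mathbb M}$ and $R_{\mathbb T}$ play each other, and fix $\gamma\in[0,\mu^\star)$.*

**(A) Deficit bound.** *For all $n\ge1$ and $u\ge1$,*
$$\mathbb P(D_n\ge u)\le(4+2K)\Big(\frac{\Gamma(n)}{u^2}\Big)^{1/3}+\frac{2\overline R(n)}u .$$

**(B) Finite-time entry and maximal drift.** *We have $\mathbb P(\tau_\gamma>n)=O(\Psi(n))$. If $\Psi(n)\to0$, then $\tau_\gamma<\infty$ almost surely. Moreover, in probability, $M_n/n\to\mu^\star$ and the fraction of rounds $t\le n$ with $\mu_t>\gamma$ tends to one.*

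**(C) Almost sure collusion.** *If $\sum_j\Psi(2^j)<\infty$, both limits in (B) hold almost surely. In particular, the pair is collusive.*

**(D) Iterated-logarithm regime.** *If $\Gamma(n)=o(n^2\log\log n)$ and $\overline R(n)=o(n/\log\log n)$, then $\mathbb P(M_n\ge n^{1-\eta})\to1$ for every $\eta>0$. Almost surely, the collusive region is visited infinitely often.*

For (A), we compare the actual play with one in which the taker's ask coordinate is slightly raised. There the maker's guarantee forces $a_t\approx1$. The information that separates the two plays is bounded by the taker's regret, so the maker must behave similarly in the actual play.

Part (D) tries such a perturbation at every time scale. It also needs the taker's guarantee inside the perturbed play, where that guarantee does not directly apply. We recover it by constructing a second opponent. See appendices A.2 and A.3.

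### 5.2 Sharpness of the thresholds

Call $R:\mathbb N\to[1,\infty)$ *regular* if, for some $\rho>0$, the ratio $R(n)/n^{\rho}$ is eventually nondecreasing and $R(n)/n^{1-\rho}$ is eventually nonincreasing. Regular bounds always satisfy the conditions on $\overline R$ in theorem 1.

**Theorem 2.** *[Matching converses] Let $R_{\mathbb M}$ and $R_{\mathbb T}$ be regular. For each statement below, some pair of price-based learners with regret bounds $O(R_{\mathbb M})$ and $O(R_{\mathbb T})$ satisfies it.*

**(A) Large deficit.** *For some $\eta_0>0$ and all large $n$,*
$$\mathbb P\Big(D_n\ge\eta_0\min\big\{n,\sqrt{\Gamma(n)}+\overline R(n)\big\}\Big)\ge\tfrac12 .$$
*If $\limsup\Gamma(n)/n^2>0$, then $M_n/n$ does not converge to $\mu^\star$ in probability.*

**(B) Recurrent underpricing.** *If $\liminf\Gamma(n)/n^2>0$, then $\liminf M_n=-\infty$ almost surely.*

**(C) Persistent underpricing.** *If $\liminf\Gamma(n)/(n^2\log\log n)>0$, then almost surely $M_n\to-\infty$ and the fraction of rounds in the collusive region tends to zero.*

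The proof is in appendix A.4. Since $D_n\le2n$, parts (A) of the two theorems show that the worst-case order of $D_n$, in probability, is exactly $\min\{n,\sqrt{\Gamma(n)}+\overline R(n)\}$.

**Corollary 1.** *[Exact criterion] Let $\rho_{\mathbb M},\rho_{\mathbb T}\in[0,1)$. Every pair of price-based learners with regret bounds $O(n^{\rho_{\mathbb M}})$ and $O(n^{\rho_{\mathbb T}})$ is collusive if and only if*
$$\rho_{\mathbb M}+\rho_{\mathbb T}+\min\{\rho_{\mathbb M},\rho_{\mathbb T}\}<2 .$$
*In that case $M_n/n\to\mu^\star$ almost surely.*

*Proof.* If the inequality holds, $\Psi(2^j)$ decays geometrically and theorem 1(C) applies. Otherwise both exponents exceed $1/2$, so both bounds are regular and theorem 2(B) applies. □

**Corollary 2.** *[One standard learner suffices] Suppose one player runs Exp3 on a set of $N\ge2$ actions containing $(1,0)$, with learning rate $\sqrt{\log N/(tN)}$ and loss $1/(1+P_{t+1}/P_t)$. Suppose the other is any price-based learner with regret bound $O(n^\rho)$ for some $\rho<1$. Then $M_n/n\to\mu^\star$ almost surely.*

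*Proof.* For losses in $[0,1]$ chosen by an adaptive adversary, this version of Exp3 has pseudo-regret at most $2\sqrt{nN\log N}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). At relative impact $x\in[-Y,X]$, the expected loss is $\mathbb E[1/(1+(1+x)\varepsilon)]$. Its derivative in $x$ is at most $-\mathbb E[\varepsilon/(1+(1+X)\varepsilon)^2]<0$. Comparing with the action $(1,0)$ therefore gives $\mathrm{Reg}_n=O(\sqrt n)$. Apply corollary 1. □

### 5.3 Noisy gradient feedback

Some restriction on information is necessary. If past actions were observed exactly, a player could play $(0,0)$ until the opponent uses a positive ask coordinate, and $(1,0)$ afterwards. Its regret would be at most one, and two such players would never move the price.

The stochastic gradients of Foscari et al. (2025b) are an intermediate case, because they are noisy readings of the other player's parameters. To cover this kind of feedback, append to $o_t$ the vector $(a_t,b_t,c_t,d_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise in each coordinate, with $\sigma>0$. We call the resulting learners *gradient-based*, whatever their update rule.

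**Theorem 3.** *[Threshold under gradient feedback]*

**(A)** *Every pair of gradient-based learners with $\underline R(n)=o(\sqrt{n\log\log n})$ and $\overline R(n)=o(n/\log n)$ satisfies the conclusions of theorem 1(D).*

**(B)** *Some pair of gradient-based learners has regret bounds $O(\sqrt{n\log\log n})$ and, almost surely, $\delta_t=0$ for all large $t$.*

The proof is in appendix A.5.

## 6 Future works and conclusion

Our results use expected regret bounds. High-probability guarantees may give lighter tails for the entry time. It also remains open whether similar thresholds hold for players who are averse to inventory risk, since $(1,0)$ need not be dominant for them.

In this market, collusion follows from sufficiently good individual learning guarantees. A player with regret $O(\sqrt n)$ draws any price-based partner with polynomially sublinear regret into maximal collusion. Avoiding this outcome within the model requires a weaker guarantee, richer feedback, or a different objective.

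## A Technical Appendix

We work on the space of paths $(\omega^{\mathbb M},\omega^{\mathbb T},o_1,o_2,\dots)$, where the seeds $\omega^p$ are uniform on $[0,1]$. Let

$$\mathcal F_t=\sigma(\omega^{\mathbb M},\omega^{\mathbb T},o_1,\dots,o_t),\qquad \mathcal G_t=\sigma(\omega^{\mathbb T},o_1,\dots,o_t).$$

The learners' outputs $a_t,b_t,c_t,d_t$ are fixed $\mathcal F_{t-1}$-measurable functions on this space, and $b_t,d_t$ are $\mathcal G_{t-1}$-measurable. The law of the actual play is $\mathbb P$. *Block* $j\ge1$ is $\mathcal B_j=\{2^{j-1}+1,\dots,2^j\}$, of length $m_j=2^{j-1}$.

For probability measures $\mathbb P_1,\mathbb P_2$ and an event $E$,

$$\mathbb P_1(E)\le2\,\mathbb P_2(E)+2\min\{\mathrm{KL}(\mathbb P_1\|\mathbb P_2),\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\}. \tag{3}$$

Indeed, their densities satisfy $f_1\le2f_2+2(\sqrt{f_1}-\sqrt{f_2})^2$, and $\int(\sqrt{f_1}-\sqrt{f_2})^2$ is at most either divergence. We also use $\mathrm{KL}\le\chi^2$ and the chain rule for $\mathrm{KL}$.

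### A.1 Proof of Lemma 1

Let $l(z)=\log(1+Xz)$ and $h_z=h(\cdot-l(z))$, the density of $w_t$ on a buy.

(i) Put $\bar h=\mathbb E\,h_{z'}$ and $\|f\|^2=\int f^2/\bar h$. Jensen's inequality gives $1/\bar h\le\mathbb E[1/h_{z'}]$. By assumption 1, it follows that $\|h'(\cdot-u)\|^2\le J$ for all $u\in[0,l(1)]$. Integrating in $u$ and using Minkowski's inequality,

$$\|\mathbb E\,h_z-\mathbb E\,h_{z'}\|\le\sqrt J\;\mathbb E|l(z)-l(z')|\le\sqrt J\,X\,\mathbb E|z-z'| .$$

The two mixtures agree on sells, so their $\chi^2$-divergence is $\varphi$ times the square of the left side.

(ii) By Cauchy–Schwarz, $\int|h'|\le\sqrt J$, so $h$ is bounded. We have $\zeta(0)=0$ and

$$\zeta'(z)=\varphi\,l'(z)\int h(w+l(z))\,h(w)\,dw .$$

This is continuous and positive on $[0,1]$, hence bounded above and away from zero. □

### A.2 Proof of Theorem 1(A)–(C)

**(A)** Evaluate all regret bounds at $n$. The observation laws and the regrets are symmetric under exchanging the players, so assume $R_{\mathbb M}\le R_{\mathbb T}$. Write

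$$D_n=N_n+\sum_{t\le n}\big[a_t(1-b_t)+c_td_t\big],\qquad N_n=\sum_{t\le n}(1-a_t).$$

The maker is a valid opponent for the taker. So the second sum has mean at most $R_{\mathbb T}$, and it reaches $u/2$ with probability at most $2R_{\mathbb T}/u$.

Let $\theta=(R_{\mathbb M}/(uR_{\mathbb T}))^{1/3}\le1$. Consider an opponent of the maker that runs the taker's algorithm on the market observations and obtains $(b_t,d_t)$, but plays $(b'_t,d_t)$ with

$$b_t'=b_t+\theta(1-b_t).$$

Let $\mathbb Q$ be the resulting law on $\mathcal F_n$. Since $b'_t\ge\theta$, the maker's guarantee gives $\theta\,\mathbb E_{\mathbb Q}N_n\le R_{\mathbb M}$. By lemma 1(i) and the taker's guarantee in the actual play, on $\mathcal F_n$ we have

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le K\theta^2\,\mathbb E_{\mathbb P}\sum_{t\le n}a_t^2(1-b_t)^2\le K\theta^2R_{\mathbb T}.$$

Now (3) and Markov's inequality yield

$$\mathbb P(N_n\ge u/2)\le\frac{4R_{\mathbb M}}{\theta u}+2K\theta^2R_{\mathbb T}=(4+2K)\Big(\frac{R_{\mathbb M}^2R_{\mathbb T}}{u^2}\Big)^{1/3}.$$

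A union bound proves (A).

**(B)** By (A), $\mathbb P(D_n\ge\eta n)=O(\Psi(n))$ for each fixed $\eta>0$. By (2), at most $LD_n/(\mu^\star-\gamma)$ of the first $n$ rounds have $\mu_t\le\gamma$. This gives the tail bound and the limit of the fraction. The last inequality in (2) and the strong law for $(s_t)$ give the limit of $M_n/n$.

**(C)** By Borel–Cantelli, $D_{2^j}/2^j\to0$ almost surely. Since $D_n$ is nondecreasing, $D_n/n\to0$ almost surely. Conclude as in (B). □

### A.3 Proof of Theorem 1(D)

The first two lemmas hold under either kind of feedback.

**Lemma 2.** *[Averaging over scales] Suppose that for all large $j$ there are an event $E_j$ and an $\mathcal F_{2^j}$-measurable variable $\mathcal L_j\ge0$ such that, under $\mathbb P$,*

$$\mathbb E[\mathcal L_j\mid\mathcal F_{2^{j-1}}]=1,\qquad \mathbb E\,\mathcal L_j^2\le\sqrt j,\qquad \mathbb E[\mathcal L_j\mathbf 1_{E_j}]\to1. \tag{4}$$

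*Then for each $\eta\in(0,1)$, with probability tending to one, some $E_j$ with $n^{1-\eta}\le2^j\le n$ occurs.*

*Proof.* There are $(\eta+o(1))\log_2n$ such indices. Let $\bar{\mathcal L}$ be the average of the corresponding $\mathcal L_j$. The variables $\mathcal L_j-1$ are orthogonal, so $\mathbb E(\bar{\mathcal L}-1)^2=O(1/\sqrt{\log n})$. If $G$ is the event that none of these $E_j$ occurs, then

$$\mathbb P(G)\le\mathbb E[\bar{\mathcal L}\mathbf 1_G]+\mathbb E|\bar{\mathcal L}-1|\le\max_j\mathbb E[\mathcal L_j\mathbf 1_{E_j^c}]+o(1)\to0,$$

where the maximum is over the same indices. □

**Lemma 3.** *[From trades to prices] Suppose $\underline R(n)=O(n^{0.7})$ and $\mathbb P(\sum_{t\le n}a_tb_t\ge n^{1-\eta})\to1$ for every $\eta>0$. Then the conclusions of theorem 1(D) hold.*

*Proof.* We have $\mathbb E\sum_{t\le n}c_td_t\le\underline R(n)$, and $M_n-\sum_{t\le n}\mu_t$ is a martingale with bounded increments. So, with probability tending to one, both $\sum_{t\le n}c_td_t$ and this martingale are at most $n^{0.8}$ in absolute value.

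It suffices to treat $\eta<0.1$. Apply the hypothesis with $\eta/2$ and use $\mu_t\ge\mu^\star a_tb_t-Lc_td_t$. Then both $M_n$ and $\sum_{t\le n}\mu_t$ exceed $n^{1-\eta}$ with probability tending to one. In particular, $\sum_{t\le n}\mu_t$ is almost surely unbounded above, so $\mu_t>0$ infinitely often. □

**Lemma 4.** *[One scale] Under the hypotheses of theorem 1(D), there are variables $\mathcal L_j$ satisfying (4) with*
$$E_j=\Big\{\sum_{t\in\mathcal B_j}a_tb_t\ge\frac{\lambda^2m_j}{4\log j}\Big\}.$$

*Proof.* Write $\mathcal B=\mathcal B_j$, $m=m_j$ and $\ell=\log j$, and take $j$ large enough that $\ell\ge2$. Evaluate the regret bounds at $2^j$. By symmetry, assume $R_{\mathbb M}\le R_{\mathbb T}$ for this $j$. Set

$$\theta=\Big(\frac{R_{\mathbb M}\,\ell}{mR_{\mathbb T}}\Big)^{1/3}\le1,\qquad g=\Big(\frac{R_{\mathbb M}^2R_{\mathbb T}}{m^2\ell}\Big)^{1/3}=\frac{R_{\mathbb M}}{\theta m}=\frac{\theta^2R_{\mathbb T}}{\ell}.$$

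By hypothesis, $g\to0$ and $R_{\mathbb T}\ell/m\to0$ as $j\to\infty$. Choose $x=x_j\to\infty$ so slowly that $x^2g\to0$ and $x^2R_{\mathbb T}\ell/m\to0$.

*Step 1: the perturbed play.* We define $\pi_t$, $\bar a_t$, $\theta_t$ and $b'_t$ recursively. Let $(a_r(\omega),c_r(\omega))$ be the maker's output on seed $\omega$ and observations $o_1,\dots,o_{r-1}$. Let $\pi_t$ be the law of $(a_t(\omega),c_t(\omega))$ when $\omega$ has density proportional to

$$\prod_{r<t}\nu_{a_r(\omega)b'_r,\;c_r(\omega)d_r}(o_r).$$

This is well defined because the factors are positive and bounded. Put

$$\bar a_t=\int a\,d\pi_t(a,c),\qquad \theta_t=\theta\,\mathbf 1\{t\in\mathcal B,\ \bar a_t\le1/\ell\},\qquad b'_t=b_t+\theta_t(1-b_t).$$

By induction, $\pi_t$ and $\theta_t$ are measurable functions of $(o_r,b_r,d_r)_{r<t}$ alone.

Let $\mathbb Q$ be the law on $\mathcal F_{2^j}$ when the maker faces the opponent that simulates the taker and plays $(b'_t,d_t)$. By Bayes' formula, $\pi_t$ is the $\mathbb Q$-conditional law of $(a_t,c_t)$ given $\mathcal G_{t-1}$. The maker's guarantee gives

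$$R_{\mathbb M}\ge\mathbb E_{\mathbb Q}\sum_{t\in\mathcal B}\theta_t(1-a_t)=\mathbb E_{\mathbb Q}\sum_{t\in\mathcal B}\theta_t(1-\bar a_t)\ge\frac\theta2\,\mathbb E_{\mathbb Q}\#\{t\in\mathcal B:\bar a_t\le1/\ell\}.$$

By Markov's inequality, this count reaches $m/2$ with probability at most $4g$. Hence

$$\mathbb Q\Big(\sum_{t\in\mathcal B}\bar a_t\ge\frac m{2\ell}\Big)\to1. \tag{5}$$

*Step 2: transferring the taker's guarantee.* Let

$$S=\sum_{t\in\mathcal B}a_t(1-b_t),\qquad \bar S=\sum_{t\in\mathcal B}\bar a_t(1-b_t),$$

and let $S_t,\bar S_t$ be their partial sums through round $t$.

Let the taker face an opponent that draws a fresh action from $\pi_t$ on every round. This opponent is valid, because $\pi_t$ depends only on past observations and past actions of the taker. Call the resulting law on $\mathcal G_{2^j}$ $\mathbb Q'$. The taker's guarantee gives $\mathbb E_{\mathbb Q'}\bar S\le R_{\mathbb T}$.

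Given $\mathcal G_{t-1}$, the law of $o_t$ is $\int\nu_{ab_t,cd_t}\,d\pi_t$ under $\mathbb Q'$ and $\int\nu_{ab'_t,cd_t}\,d\pi_t$ under $\mathbb Q$. These coincide outside $\mathcal B$. For $t\in\mathcal B$, lemma 1(i) bounds their divergence by

$$K\theta_t^2\,\bar a_t^2(1-b_t)^2\le\frac{K\theta^2}{\ell}\,\bar a_t(1-b_t),$$

since $\theta_t=0$ unless $\bar a_t\le1/\ell$. Thus $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le Kg$ on $\mathcal G_{2^j}$. By (3),

$$\mathbb Q(\bar S>xR_{\mathbb T})\le2/x+2Kg.$$

Since $b_t$ and $\bar S_t$ are $\mathcal G_{t-1}$-measurable,

$$\mathbb E_{\mathbb Q}\sum_{t\in\mathcal B}a_t(1-b_t)\mathbf 1\{\bar S_t\le xR_{\mathbb T}\}=\mathbb E_{\mathbb Q}\sum_{t\in\mathcal B}\bar a_t(1-b_t)\mathbf 1\{\bar S_t\le xR_{\mathbb T}\}\le xR_{\mathbb T}.$$

On $\{\bar S\le xR_{\mathbb T}\}$, the sum on the left equals $S$. Markov's inequality now gives

$$\mathbb Q\big(\bar S\le xR_{\mathbb T}\text{ and }S\le x^2R_{\mathbb T}\big)\ge1-3/x-2Kg\to1. \tag{6}$$

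*Step 3: $\mathbb Q(E_j)\to1$.* By (5) and (6), $\sum_{\mathcal B}\bar a_tb_t\ge m/(3\ell)$ with $\mathbb Q$-probability tending to one. The statistic $Z_t$ is adapted to both filtrations, and lemma 1(ii) gives

$$\mathbb E_{\mathbb Q}[Z_t\mid\mathcal G_{t-1}]\ge\lambda\bar a_tb_t,\qquad \mathbb E_{\mathbb Q}[Z_t\mid\mathcal F_{t-1}]\le a_tb'_t/\lambda .$$

Apply Chebyshev's inequality to the martingale in each filtration. With probability tending to one, $\sum_{\mathcal B}Z_t$ is within $m^{2/3}$ of both sums of conditional means. On the intersection of these events, for large $j$,

$$\sum_{\mathcal B}a_tb_t\ge\sum_{\mathcal B}a_tb'_t-S\ge\frac{\lambda^2m}{3\ell}-2m^{2/3}-x^2R_{\mathbb T}\ge\frac{\lambda^2m}{4\ell}.$$

*Step 4: the likelihood ratio.* On $\mathcal F_{2^j}$ we have $d\mathbb Q/d\mathbb P=\prod_{t\in\mathcal B}U_t$, where

$$U_t=\frac{\nu_{a_tb'_t,\,c_td_t}(o_t)}{\nu_{a_tb_t,\,c_td_t}(o_t)}.$$

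Under $\mathbb P$, $\mathbb E[U_t\mid\mathcal F_{t-1}]=1$. By lemma 1(i), $\mathbb E[U_t^2\mid\mathcal F_{t-1}]\le\exp(K\theta^2a_t(1-b_t))$.

Let $\mathcal L_j$ be the product of $U_t$ over those $t\in\mathcal B$ with $K\theta^2S_t\le\ell/2$. This condition is $\mathcal F_{t-1}$-measurable, so $\mathbb E[\mathcal L_j\mid\mathcal F_{2^{j-1}}]=1$. The running product of $U_t^2\exp(-K\theta^2a_t(1-b_t))$ over the same rounds is a supermartingale. Hence $\mathbb E\,\mathcal L_j^2\le e^{\ell/2}=\sqrt j$.

For large $j$, the event in (6) implies $K\theta^2S\le Kx^2g\ell\le\ell/2$, and then $\mathcal L_j=d\mathbb Q/d\mathbb P$. Therefore

$$\mathbb E[\mathcal L_j\mathbf 1_{E_j}]\ge\mathbb Q\big(E_j\cap\{K\theta^2S\le\ell/2\}\big)\to1.\qquad\square$$

By lemma 4, and lemma 2 applied with $\eta/2$, we have $\mathbb P(\sum_{t\le n}a_tb_t\ge n^{1-\eta})\to1$ for every $\eta\in(0,1)$. Also $\underline R\le\Gamma^{1/3}=O(n^{0.7})$. Lemma 3 completes the proof of (D). □

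### A.4 Proof of Theorem 2

Take an integer $m$, a number $\ell\ge1$, and $r_{\mathbb M},r_{\mathbb T}\in[1,m]$. Write $\underline r$ and $\overline r$ for the smaller and larger of the last two. Set $q_{\mathbb M}=r_{\mathbb T}/m$ and $q_{\mathbb T}=r_{\mathbb M}/m$.

A *truce* is the following rule for the ask coordinates over $m$ consecutive rounds. Player $p$ draws its ask coordinate independently from Bernoulli$(q_p)$, and adds $Z_t$ to a running sum whenever it draws $1$. If this sum reaches

$$q_{\mathbb M}q_{\mathbb T}m+\sqrt{q_pm\ell}+\ell,$$

the player raises an *alarm* and uses ask coordinate $1$ on the remaining rounds.

**Lemma 5.** *[Truce] Suppose $\underline r^{\,2}\,\overline r\ge m^2\ell$. The following hold conditionally on any history before the truce, whatever the bid coordinates.*

*(i) Against every opponent, the ask coordinate contributes at most $4r_p/\lambda$ to the regret of player $p$.*

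*(ii) If both players follow the truce, then with probability at least $1-3e^{-\ell}$, at most $3\underline r\,\overline r/m$ rounds have $a_tb_t\ne0$.*

*Proof.* (i) By symmetry, consider the maker. Number the rounds $1,\dots,m$, and let $\tau$ be the alarm round, or $m$ if there is no alarm. For $t\le\tau$, the draw $a_t$ is independent of the past and of $b_t$. Conditionally on these, $a_tZ_t$ has mean $q_{\mathbb M}\zeta(b_t)\ge\lambda q_{\mathbb M}b_t$. The running sum exceeds the alarm level by at most $1/2$. Optional stopping gives

$$\mathbb E\sum_{t\le m}b_t(1-a_t)\le\mathbb E\sum_{t\le\tau}b_t\le\frac1\lambda\Big(r_{\mathbb M}+m\sqrt{\frac{\ell}{r_{\mathbb T}}}+\frac{2m\ell}{r_{\mathbb T}}\Big)\le\frac{4r_{\mathbb M}}\lambda .$$

The last step uses $m^2\ell/r_{\mathbb T}\le r_{\mathbb M}^2$ and $r_{\mathbb M}\le m$.

(ii) Couple the play with one in which alarms are ignored. The two agree until the first alarm. In the second play, the increments of player $p$'s sum are i.i.d., with mean in $[0,q_{\mathbb M}q_{\mathbb T}]$ and variance at most $q_p/4$.

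We use the maximal Bernstein inequality (Freedman, 1975): a martingale started at zero, with increments bounded by $1$ and total conditional variance at most $V$, reaches $x>0$ with probability at most $\exp(-x^2/(2V+2x/3))$. Take $V=q_pm/4$ and $x=\sqrt{q_pm\ell}+\ell$. Then $x^2\ge\ell(q_pm+x)$, so each sum reaches its alarm level with probability at most $e^{-\ell}$.

In the second play, the number of rounds with $a_tb_t=1$ is binomial with mean $\underline r\,\overline r/m\ge m\ell/\underline r\ge\ell$. By Chernoff's bound, it exceeds three times its mean with probability at most $e^{-(3\log3-2)\ell}\le e^{-\ell}$. □

In the constructions below, any unspecified ask coordinate is $1$ and any unspecified bid coordinate is $0$. These choices cost no regret. The special rules apply only on sufficiently late blocks.

By regularity, $\sum_{i\le j}R_p(m_i)=O(R_p(m_j))$. Since the regret summands are nonnegative, regret $O(R_p(m_j))$ on each block $j$ gives the bound $O(R_p(n))$ at every horizon $n$.

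**(A)** Let $u_j=\lfloor\min\{m_j,\sqrt{\Gamma(m_j)/2}\}\rfloor$. There are two cases.

- If $\overline R(m_j)\le u_j/3$, begin block $j$ with a truce of length $u_j$, with $r_p=R_p(m_j)$ and $\ell=2$. With probability at least $1-3e^{-2}>1/2$, at most $u_j/3$ of its rounds have $a_tb_t\neq0$.
- Otherwise, the player with the larger bound uses ask coordinate $0$ for $\lceil\overline R(m_j)\rceil\le m_j$ rounds.

In both cases the regrets on the block are $O(R_p(m_j))$. With probability at least $1/2$, the block adds at least $\max\{u_j,\overline R(m_j)\}/3$ to the deficit. The last complete block by round $n$ has $m_j\ge n/4$, so regularity gives the stated bound.

Suppose $M_n/n\to\mu^\star$ in probability. Bounded convergence and (2) then give $\mathbb E D_n=o(n)$. By the bound just proved, this forces $\Gamma(n)=o(n^2)$.

**Falling blocks.** Parts (B) and (C) use a common rule. Given a multiplier $\Lambda_j\ge1$ with $\Lambda_j=O(\log j)$, a *falling block* $j$ consists of:

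- a truce of length $m_j$, with $\ell=2\log j$ and $r_p=\Lambda_jR_p(m_j)$;
- bid coordinates equal to $1$ for both players on the first $\lceil\underline r_j\rceil$ rounds.

Here $\underline r_j,\overline r_j$ denote $\underline r,\overline r$ for that truce. By regularity, $\overline r_j/m_j\to0$ and $\underline r_j$ grows at least geometrically. We will choose $\Lambda_j$ so that, for large $j$,

$$\Lambda_j^3\,\Gamma(m_j)\ge2m_j^2\log j. \tag{7}$$

Then lemma 5 applies, and player $p$ has regret at most $(4/\lambda+2)\Lambda_jR_p(m_j)$ on the block.

Call a falling block *successful* if the event in lemma 5(ii) holds and at least $(1-\varphi)\underline r_j/2$ of its first $\lceil\underline r_j\rceil$ rounds are sells. By lemma 5 and Hoeffding's inequality, the conditional probability of failure is at most $3j^{-2}+e^{-(1-\varphi)^2\underline r_j/2}$. This is summable, so almost surely only finitely many falling blocks fail.

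Each buy with $a_tb_t\neq0$ raises $M$ by at most $X$. Each sell with $c_td_t=1$ lowers it by at least $Y$. So on a late successful block:

- $M$ never exceeds its starting value by more than $3X\underline r_j\overline r_j/m_j=o(\underline r_j)$;
- $M$ ends at least $\eta_1\underline r_j$ below its starting value, where $\eta_1=(1-\varphi)Y/4$.

**(B)** Let *window* $i$ consist of the blocks $3^i<j\le3^{i+1}$. On this window take $\Lambda_j=\Lambda i^{1/3}$. Since $\log j\le(i+1)\log3$, condition (7) holds for a large constant $\Lambda$.

Call a late window *active* if the last $\lceil\log i/\log(1/\varphi)\rceil$ rounds before it were all buys. Both learners observe this event, and no opponent can influence it. Its probability lies in $[\varphi/i,1/i]$.

The learners use falling blocks exactly on the active windows. Their expected regret on block $j$ is therefore $O(i^{-2/3}R_p(m_j))$.

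For large $i$, the activation events involve disjoint rounds and so are independent. By the second Borel–Cantelli lemma, infinitely many windows are active almost surely. The hypothesis and $\overline R(n)=O(n)$ imply $\underline R(n)=\Omega(\sqrt n)$. Hence, for some $\eta_2>0$, at the last round $n$ of each late active window $i$,

$$M_n\le X\,2^{3^i}-\eta_2\,2^{3^{i+1}/2}.$$

The right side tends to $-\infty$.

**(C)** A large constant multiplier satisfies (7). Make every late block a falling block. Almost surely, for all large $j$ and all $n\in\mathcal B_j$,

$$M_n\le O(1)-\eta_1\underline r_{j-1}+o(\underline r_j),$$

where the $O(1)$ term may depend on the path. Regularity gives $\underline r_j\le2\underline r_{j-1}$, so $M_n\to-\infty$.

Finally, $\mu_t>0$ requires $a_tb_t\ne0$. A successful block has only $o(m_j)$ such rounds, so their overall fraction tends to zero. □

### A.5 Proof of Theorem 3

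**(A)** Fix a large $j$, and assume by symmetry that $R_{\mathbb M}(2^j)\le R_{\mathbb T}(2^j)$. Define $\theta\in(0,1]$ by

$$(K+\sigma^{-2})\,\theta^2m_j=\tfrac12\log j.$$

Let $\mathbb Q$ be the law obtained when an opponent simulates the taker and replaces $b_t$ by $b_t+\theta(1-b_t)$ on $\mathcal B_j$. Let $\mathcal L_j=d\mathbb Q/d\mathbb P$ on $\mathcal F_{2^j}$.

Given $\mathcal F_{t-1}$, the market observation and the Gaussian readings are independent. So each one-round likelihood ratio on $\mathcal B_j$ has conditional mean one and conditional second moment at most $(1+K\theta^2)e^{\theta^2/\sigma^2}$. Hence $\mathbb E\,\mathcal L_j^2\le\sqrt j$.

Put $E_j=\{\sum_{\mathcal B_j}\max\{a_t,b_t\}\ge m_j/2\}$. The maker's guarantee gives

$$\mathbb Q(E_j^c)\le\frac{2R_{\mathbb M}(2^j)}{\theta m_j}\to0 .$$

Thus (4) holds.

Next, $0\le\max\{a,b\}-ab\le a(1-b)+b(1-a)$. The two guarantees in the actual play therefore give

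$$\mathbb P\Big(E_j\text{ and }\sum_{\mathcal B_j}a_tb_t<\frac{m_j}4\Big)\le\frac{8\overline R(2^j)}{m_j}=o(1/j).$$

These probabilities sum to $o(1)$ over the indices in lemma 2. So, with probability tending to one, some block with $n^{1-\eta/2}\le2^j\le n$ has $\sum_{\mathcal B_j}a_tb_t\ge m_j/4$. Lemma 3 completes the proof.

**(B)** On block $j$, each player plays $(0,0)$ and sums its noisy readings of the opponent's ask coordinate. If the sum reaches $x_j=2\sigma\sqrt{m_j\log(j+1)}$, it plays $(1,0)$ for the rest of the block. On round $1$ it plays $(1,0)$.

The regret on the block is at most the expected total of the opponent's ask coordinates up to the switch, or up to the end of the block if there is no switch. By optional stopping, this equals the expected stopped sum of readings. The largest absolute noise term in the block has mean at most $\sigma\sqrt{m_j}$. So the regret on the block is at most $x_j+1+\sigma\sqrt{m_j}$. Summing over blocks gives $O(\sqrt{n\log\log n})$.

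When the two learners play each other, both sums are centered Gaussian walks until the first switch. By the Gaussian maximal inequality, a switch occurs on block $j$ with probability at most

$$2\exp\Big(-\frac{x_j^2}{2\sigma^2m_j}\Big)=\frac{2}{(j+1)^2}.$$

By Borel–Cantelli, almost surely only finitely many blocks contain a switch. On every other block, $\delta_t=0$ throughout. □
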